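\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\title{The closure of the class of continuous-time GARCH processes driven by semi-L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which martingales can be approximated by simple semi-L\'evy driven continuous-time GARCH (SS-COGARCH) processes when the period is fixed and the order, the coefficients and the seasonal noise are free. For $r\geq1$, the limits of periodically stationary SS-COGARCH martingales, in the Skorokhod topology with uniformly integrable $r$-th powers, are exactly the $L^r$ martingales with periodically stationary increments. For equally spaced returns, the approximation can be chosen so that conditional forecasts converge too. In Ornstein's distance, which compares sequences over infinite time, the limits of the returns are exactly the Bernoulli martingale difference sequences in $L^r$. The approximating models have bounded positive volatility and forget their initial state exponentially fast, but their kernels change sign and their noise acts only in short windows. For $r>1$ the first result fails if the kernels must be non-negative. In that class the realized variances are associated, and their limiting covariance functions are exactly the periodic completely positive ones.

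\medskip
\noindent Keywords: Bernoulli process; Completely positive matrix; Continuous-time GARCH; Semi-L\'evy process; Universal approximation.
\end{abstract}

\section{Introduction}
In the ARCH and GARCH models of Engle \cite{engle} and Bollerslev \cite{boll}, volatility is an affine function of past squared returns. Kl\"uppelberg et al.\ \cite{klm} carried this principle to continuous time with the L\'evy driven COGARCH(1,1) process, which is a limit of discrete-time GARCH models \cite{kv,mms}. Brockwell et al.\ \cite{bcl} defined the COGARCH$(p,q)$ process and obtained a wider range of autocorrelations. Its volatility is a constant plus the convolution of the squared price jumps with a deterministic kernel.

Semi-L\'evy processes, studied by Maejima and Sato \cite{ms}, have independent increments whose laws repeat with a period $\tau$. Mohammadi et al.\ \cite{mrm,mrm2} used compound Poisson processes of this type to drive the COGARCH$(p,q)$ equations. They gave sufficient conditions for periodic stationarity of the resulting SS-COGARCH process and studied its second order structure. They also suggested, without proof, that SS-COGARCH processes approximate all semi-L\'evy driven COGARCH processes. This raises the question of what the class can approximate at all. One would expect strong restrictions, since the coefficients are constant, the feedback is linear and scalar, and the volatility ignores the signs of the jumps.

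Bickel and B\"uhlmann \cite{bb1,bb2} asked the corresponding question for linear time series, and found that their closure contains Poisson sums of independent copies of very general stationary processes. Universal approximation theorems are known for linear systems with polynomial readouts \cite{bc}, for state-affine systems \cite{go} and for signature models \cite{cp,cgs}. Those theorems allow a nonlinear readout or a free choice of the action of the input on the state. A COGARCH process has neither freedom, and its volatility must stay non-negative along every path.

In this paper we show that seasonal noise removes every restriction except the obvious ones. Each $L^r$ martingale with $\tau$-periodically stationary increments is a limit of SS-COGARCH martingales with period $\tau$, and there are no other limits. The limits therefore include stationary models with leverage, rough volatility, regime switching or negatively correlated volatility. Weak convergence says nothing about conditional laws or infinite horizons, so we prove two further theorems for equally spaced returns. The forecasts of the approximating models can be made to converge to those of the target. Moreover, a martingale difference sequence can be approximated uniformly in time if and only if it is Bernoulli.

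Our models have unbounded order and kernels that change sign. Their volatility is positive for the given noise, as the definition in \cite{mrm2} requires. The usual condition of a non-negative kernel \cite{bcl,mrm} makes it positive for every noise. We show that this condition is a real restriction, and we find exactly which covariance functions of realized variance can be approached under it.

The main construction makes the COGARCH equation simulate a finite Markov chain. Representing a network by time slots of one delay loop is an idea from reservoir computing \cite{app}. We also use coupling from the past \cite{pw}, and the block and Markov approximations of ergodic theory \cite{shields}. The main difficulty is to keep the volatility positive at all times, for every configuration of jumps, with a kernel of finite order.

Section 2 fixes the definitions. Section 3 states the approximation theorems, and Section 4 treats non-negative kernels. Section 5 gives examples. The proofs are collected in Section 6.

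\section{Simple semi-L\'evy driven COGARCH processes}
Subsection 2.1 recalls what we need from ergodic theory. Subsection 2.2 describes the model, and subsection 2.3 introduces the two classes used in the approximation.

\subsection{Preliminaries}
Throughout, $\tau>0$ and $r\in[1,\infty)$ are fixed, $\varrho$ is a positive integer and $h=\tau/\varrho$. A sequence $X=(X_j)_{j\in\Z}$ is \emph{periodically stationary} if its blocks $(X_{n\varrho+1},\dots,X_{n\varrho+\varrho})$, $n\in\Z$, form a stationary sequence. It is \emph{Bernoulli} if the block sequence has the law of a measurable, shift-equivariant function of an iid sequence. For periodically stationary $X,X'$ in $L^r$, put
\[
\bar d_r(X,X')=\inf\max_{1\leq j\leq\varrho}\|X_j-X'_j\|_r ,
\]
where the infimum is over jointly periodically stationary couplings. This is a metric on laws; compare \cite{gns}. For stationary sequences on a finite alphabet, Ornstein's distance $\bar d$ is the infimum of $P(X_0\neq X'_0)$ over stationary couplings. We use the following results of Ornstein \cite{orn70,orn74}; see also \cite[Chapter IV]{shields}.

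\begin{theorem}\label{ornstein}
(a) A Bernoulli sequence on a finite alphabet is the $\bar d$-limit, as $l\to\infty$, of the stationary $l$-step Markov chains with the same $(l+1)$-dimensional marginals.

(b) A $\bar d$-limit of Bernoulli sequences on a finite alphabet is Bernoulli.

(c) A stationary sequence is Bernoulli if its quantizations along an increasing generating sequence of finite partitions are all Bernoulli.
\end{theorem}

\subsection{Structure of the SS-COGARCH process}
A \emph{simple semi-L\'evy process} $S$ is the sum of a deterministic $\tau$-periodic drift $D$ and a compound Poisson process \cite{mrm}. The arrivals have a $\tau$-periodic intensity $\lambda(t)\geq0$. The period is divided into finitely many intervals, each with its own jump law of finite variance. We take $D$ continuous and of locally finite variation, and we index $S$ by $\R$. Let $\mathcal F_t$ be generated by its increments up to time $t$. We call $S$ \emph{centered} if its increments have mean zero.

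Let $B$ be the companion matrix of $z^q+\beta_1z^{q-1}+\dots+\beta_q$, and let $\mathbf a=(\alpha_1,\dots,\alpha_q)'$, where $\alpha_p$ is the last non-zero entry. Put $\mathbf e=(0,\dots,0,1)'$ and let $\alpha_0>0$. The SS-COGARCH$(p,q)$ equations are
\begin{equation}\label{model}
d\mathbf Y_t=B\mathbf Y_{t-}\,dt+\mathbf eV_t\,d[S,S]_t,\qquad V_t=\alpha_0+\mathbf a'\mathbf Y_{t-},\qquad G_t=\int_0^t\sqrt{V_s}\,dS_s .
\end{equation}
The \emph{kernel} is $k(t)=\mathbf a'e^{Bt}\mathbf e$. For $t>t_*$,
\begin{equation}\label{volterra}
V_t=\alpha_0+\mathbf a'e^{B(t-t_*)}\mathbf Y_{t_*}+\sum_{t_*<s<t}k(t-s)V_s(\Delta S_s)^2 .
\end{equation}
The Laplace transform of $k$ is $(\alpha_1+\dots+\alpha_qz^{q-1})/(z^q+\beta_1z^{q-1}+\dots+\beta_q)$. Hence every non-zero linear combination of $e^{-t},\dots,e^{-qt}$ is a kernel for which $B$ has eigenvalues $-1,\dots,-q$, and $\alpha_q=k(0)$.

The solution has the affine form $\mathbf Y_t=\mathfrak J_{s,t}\mathbf Y_s+\mathfrak K_{s,t}$. In this paper, an \emph{SS-COGARCH process} always means a model with period $\tau$ for which
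\[
\mathbf Y_t=\lim_{n\to\infty}\mathfrak K_{-n\tau,t}
\]
exists almost surely and gives $V\geq0$. We always take this solution, which is adapted and periodically stationary. Its \emph{returns} and \emph{realized variances} are
\[
R_j=G_{jh}-G_{(j-1)h},\qquad \RV_j=\sum_{(j-1)h<s\leq jh}(\Delta G_s)^2,\qquad j\in\Z .
\]

\subsection{Regular models and finite-state martingales}
\begin{definition}\label{regular}
An SS-COGARCH process is \emph{regular} if the following hold.
\begin{itemize}
\item[(i)] $S$ is centered, its jumps are $\pm1$, and its intensity is piecewise constant.
\item[(ii)] $p=q$, and the eigenvalues of $B$ are $-1,\dots,-q$.
\item[(iii)] There are constants $C,b>0$ such that, almost surely, for all $n\in\Z$ and $t\geq n\tau$,
\[
\|\mathfrak J_{n\tau,t}\|\leq Ce^{-b(t-n\tau)},\qquad\|\mathfrak K_{n\tau,t}\|\leq C,\qquad 0<V_t\leq C .
\]
\end{itemize}
\end{definition}
The first two bounds in (iii) imply that the periodically stationary solution exists and attracts every other solution exponentially fast. A regular process $G$ is a martingale with moments of all orders.

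\begin{definition}\label{finite}
Let $E_j$ be finite sets, $P_j$ stochastic matrices from $E_{j-1}$ to $E_j$, and $x_j:E_j\to\R$, all $\varrho$-periodic in $j$. Assume that $P_jx_j=0$ for every $j$, and that some power of $P_1\cdots P_\varrho$ has a positive column. Let $U$ be the periodically stationary Markov chain with these matrices. We call $X_j=x_j(U_j)$ a \emph{finite-state martingale difference sequence}.
\end{definition}

\section{Approximation theorems}
Our first theorem realizes a finite Markov chain inside a regular model, with an error that does not accumulate over time. The other results of this section follow from it.

\begin{theorem}\label{realization}
Let a finite-state martingale difference sequence and $\varepsilon>0$ be given. There are a regular SS-COGARCH process $G$, a copy $X_j=x_j(U_j)$ of the sequence on the same probability space, and random times $\Upsilon_j\in((j-1)h,jh)$, with the following properties.

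(a) $U$ is a function of the increments of $S$ that commutes with shifts by one period. It is adapted to $(\mathcal F_{jh})$ and is Markov with matrices $P_j$ in this filtration.

(b) For every $j\in\Z$,
\[
\Big\|\sup_{(j-1)h\leq t\leq jh}\big|G_t-G_{(j-1)h}-X_jI_{\{t\geq\Upsilon_j\}}\big|\Big\|_r\leq\varepsilon .
\]
In particular, $\bar d_r(R,X)\leq\varepsilon$.
\end{theorem}
The proof is in the Appendix, P1.

\medskip
For c\`adl\`ag processes on $[0,\infty)$, write $G^n\to_rM$ if $G^n$ converges to $M$ in law in the Skorokhod $J_1$ topology and $\{|G^n_t|^r\}_n$ is uniformly integrable for each $t$. The next theorem is the main result.

\begin{theorem}\label{closure}
Let $M$ be a c\`adl\`ag process with $M_0=0$. The following are equivalent.

(a) $M$ is a martingale in its own filtration, $E|M_t|^r<\infty$ for all $t$, and $(M_{t+\tau}-M_\tau)_{t\geq0}$ has the law of $M$.

(b) $G^n\to_rM$ for some regular SS-COGARCH processes $G^n$.

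(c) $G^n\to_rM$ for some SS-COGARCH processes $G^n$ that are martingales.

\noindent If $r>1$, the convergence in (b) or (c) implies that $(G^n,[G^n,G^n])$ converges in law to $(M,[M,M])$.
\end{theorem}
The proof is in the Appendix, P2.

\medskip
Two processes can be close in law and have very different predictors. For returns, this can be avoided.

\begin{theorem}\label{forecast}
Let $X$ be a periodically stationary martingale difference sequence in $L^r$. There are regular SS-COGARCH processes, with returns $R^n$ and filtrations $\mathcal F^n$, such that $\{|R^n_j|^r\}_n$ is uniformly integrable and
\[
\Big(R^n,\ E\big[f(R^n_{j+1},\dots,R^n_{j+l})\,\big|\,\mathcal F^n_{jh}\big]\Big)\ \overset{d}{\longrightarrow}\ \Big(X,\ E\big[f(X_{j+1},\dots,X_{j+l})\,\big|\,X_i,\ i\leq j\big]\Big)
\]
in $\R^{\Z}\times\R$, for all $j\in\Z$, $l\geq1$ and bounded Lipschitz $f$. The same holds with $\sigma(R^n_i,\ i\leq j)$ in place of $\mathcal F^n_{jh}$.
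\end{theorem}
The proof is in the Appendix, P3.

\medskip
Over an infinite horizon exactly one further restriction appears.

\begin{theorem}\label{dbar}
A periodically stationary sequence in $L^r$ is a $\bar d_r$-limit of returns of regular SS-COGARCH processes if and only if it is a Bernoulli martingale difference sequence. The set of limits is the same if all SS-COGARCH martingales in $L^r$ are allowed.
\end{theorem}
The proof is in the Appendix, P4.

\begin{remark}
Both the order and the noise change along the approximating sequences, and we give no bound on the order. We do not claim that $V^n$ converges to the spot volatility of the target. Between the windows in which the noise acts, $V^n$ has no effect on the price.
\end{remark}

\section{Characterization of covariances under a non-negative kernel}
The kernels constructed for Theorem \ref{realization} have $k(0)=-1$. This section shows what is lost by requiring $k\geq0$, which is condition (3.5) of \cite{mrm}.

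A random vector is \emph{associated} if any two bounded, coordinatewise non-decreasing functions of it have non-negative covariance. For ARCH$(\infty)$ sequences this property is known \cite{gls}, and it persists under seasonal noise.

\begin{theorem}\label{assoc}
If an SS-COGARCH process has $k\geq0$, then any finitely many increments of $[G,G]$ are associated. If SS-COGARCH martingales with non-negative kernels satisfy $G^n\to_rM$ with $r>1$, then the increments of $[M,M]$ are associated.
\end{theorem}
The proof is in the Appendix, P5.

\medskip
At second order there is an exact description. A matrix is \emph{completely positive} if it is a finite sum of matrices $gg'$, where the vectors $g$ have non-negative entries. These matrices form a closed convex cone \cite{bsm}.

\begin{theorem}\label{cpthm}
Let $\mu_j=\mu_{j+\varrho}>0$ and $\Gamma(i,j)=\Gamma(i+\varrho,j+\varrho)$ for $i,j\in\Z$. The following are equivalent.

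(a) There are SS-COGARCH processes with centered noise, non-negative kernels and square integrable realized variances such that, for all $i,j$,
\[
E(\RV^n_j)\to\mu_j,\qquad cov(\RV^n_i,\RV^n_j)\to\Gamma(i,j).
\]

(b) Every finite principal submatrix of $\Gamma$ is completely positive.
\end{theorem}
The proof is in the Appendix, P6.

\begin{remark}
We do not determine the full set of limit laws under $k\geq0$. Nor do we determine the closure of the L\'evy driven models when their kernels may change sign.
\end{remark}

\section{Examples}
In this section $\mathbb W$ is a Brownian motion.

\begin{example}
Let $dM_t=s(t)\sigma_t\,d\mathbb W_t$, where $s$ is bounded and $\tau$-periodic. Suppose that $\sigma$ is predictable, jointly stationary with the increments of $\mathbb W$, and has a finite moment of order $\max(r,2)$. Then Theorem \ref{closure} applies. This covers the stationary Heston model with any correlation, volatility equal to the exponential of a stationary fractional Ornstein--Uhlenbeck process, and stationary finite-state regime switching. The theorem also applies to every periodically stationary COGARCH martingale in $L^r$ driven by a general semi-L\'evy process. For martingales, this proves the approximation suggested in \cite{mrm}.
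\end{example}

\begin{example}
Every martingale difference sequence in $L^r$ of the form $X_j=F(\xi_j,\xi_{j-1},\dots)$, with $\xi$ iid, is covered by Theorem \ref{dbar}. This includes causal stationary EGARCH and threshold GARCH returns with centered innovations and a finite $r$-th moment. In contrast, iid Gaussian returns multiplied by one independent, bounded, non-constant positive scale are not ergodic. They satisfy Theorem \ref{forecast} but are not a $\bar d_r$-limit.
\end{example}

\begin{example}
Let $dM_t=\sqrt{v_j/h}\,d\mathbb W_t$ on $((j-1)h,jh]$, where $v$ is a bounded, positive, stationary sequence independent of $\mathbb W$. Then $M$ is a limit of regular models, and its realized variances are the $v_j$. If $v_j=2+\xi_j-\xi_{j-1}$ with $\xi$ iid uniform on $[0,1]$, then $cov(v_0,v_1)<0$. By Theorem \ref{assoc}, martingale models with non-negative kernels cannot approximate $M$ when $r>1$.

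Non-negative covariances are not enough either. Take
\[
v_j=3+\xi\sqrt{\cos(\pi/5)}+\sqrt2\cos(2\pi j/5+\Theta),
\]
with a random sign $\xi$ and an independent uniform angle $\Theta$. Its covariance is $\Gamma(i,j)=\cos(\pi/5)+\cos(2\pi(i-j)/5)\geq0$. Since the Horn matrix is copositive \cite{bsm}, every completely positive $5\times5$ matrix satisfies
\[
\sum_{i\bmod5}\big(\Gamma(i,i)-2\Gamma(i,i+1)+2\Gamma(i,i+2)\big)\geq0 .
\]
Here each summand equals $1+\cos(\pi/5)-\sqrt5<0$. So no choice of order and centered seasonal noise lets non-negative kernels approach this covariance.
\end{example}

\section{Appendix}
\textbf{P1: Proof of Theorem \ref{realization}}

We first write the chain as a walk through a network of Poisson clocks. We then encode the position of the walk in a linear recursion, and realize the recursion by a COGARCH kernel. Five parameters are chosen, in the order $\eta,\kappa,\gamma,\Lambda,\delta$.

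\medskip
\noindent\emph{Step 1. The network.}
Let $\eta\in(0,1/2)$ and $N=\lceil\eta^{-3/2}\rceil$. For each $j\in\Z$ and $u\in E_{j-1}$, form a list $(j,u)$ of nodes, consisting of an \emph{entrance} followed by $N+1$ rounds. Each round has one node for every $u'\in E_j$ with $\pi_{u'}:=P_j(u,u')>0$, in a fixed order. Number all nodes by $n\in\Z$, first by $j$, then by $u$, then by position in the list. Let $m\geq2$ be the number of nodes per period.

Each node has a rate $\lambda_n\geq0$, a sign $\sigma_n$, a size $c_n>0$, and two successors $\psi_0(n),\psi_1(n)>n$. They are defined periodically as follows.
\begin{itemize}
\item A node labelled $u'$ has size $|x_j(u')|+\eta$ and the sign of $x_j(u')$, with $+$ at zero. Its successor $\psi_1(n)$ is the entrance of $(j+1,u')$, and $\psi_0(n)=n+1$. Its rate is given by
\[
1-e^{-\lambda_n}=\frac{\eta'\pi_{u'}}{1-\eta'\sum_{u''<u'}\pi_{u''}},
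\]
where $\eta'=\eta$ in the first $N$ rounds and $\eta'=1$ in the last. The final node of the list is an exception: it has $\lambda_n=0$ and $\psi_0(n)=\psi_1(n)$.
\item An entrance has size $\eta$ and $\psi_0(n)=\psi_1(n)=n+1$. Entrances have rate zero, except for one per period, whose rate and sign are chosen so that
\begin{equation}\label{balance}
\sum_{n=1}^m\sigma_n\lambda_n=0 .
\end{equation}
\end{itemize}
By construction,
\begin{equation}\label{noloop}
\psi_0(n)\not\equiv n\quad\text{and}\quad\psi_1(n)\not\equiv n\pmod m .
\end{equation}

Give the nodes independent Poisson processes on $[0,1]$ with rates $\lambda_n$. Let $\theta_n\in\{0,1\}$ indicate that the process of node $n$ has a point. Let $Z_n(\cdot)$ be $\sigma_n$ times the compensated process, stopped at its first point. A \emph{walk} moves from $n$ to $\psi_{\theta_n}(n)$. Once it reaches a round, it leaves that round for $(j+1,u')$ with probability $\eta'\pi_{u'}$. The lists therefore define random maps $\Phi_j:E_{j-1}\to E_j$ whose values $\Phi_j(u)$ are all independent, with laws $P_j(u,\cdot)$.

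Suppose that column $u^*$ of $(P_1\cdots P_\varrho)^l$ is positive. For $1\leq j\leq l\varrho$ and $u\in E_{j-1}$, select a possible value of $\Phi_j(u)$. If $u^*$ can be reached from $u$ at time $l\varrho$, select one from which it can still be reached. With positive probability all these selections occur, and then $\Phi_{l\varrho}\circ\dots\circ\Phi_1$ is constant. Almost surely such stretches occur arbitrarily far in the past. As in \cite{pw}, there is thus a unique two-sided sequence with $U_j=\Phi_j(U_{j-1})$, and $U_j$ is a function of $(\Phi_i)_{i\leq j}$. Let $\xi_n$ indicate that the corresponding walk visits node $n$. Almost surely,
\begin{equation}\label{coalesce}
\text{every walk started far enough before $n$ visits $n$ if and only if $\xi_n=1$.}
\end{equation}

Concatenate the paths $c_n\xi_nZ_n(\cdot)$ over the nodes of step $j$. We claim that, as $\eta\to0$, the uniform distance between this path and a path with a single jump of size $X_j$ tends to zero in $L^r$. The entrance contributes $O(\eta)$ in $L^r$, because $\sup|Z_n|$ is stochastically at most one plus a standard exponential variable. In the first $N$ rounds, $\lambda_n=\eta\pi_{u'}+O(\eta^2)$. A round without a point therefore contributes
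\[
-\sum\sigma_nc_n\lambda_n=-\eta\sum_{u'}\pi_{u'}x_j(u')+O(\eta^2)=O(\eta^2),
\]
and the drift inside a round is $O(\eta)$. The accumulated drift is $O(N\eta^2+\eta)=O(\sqrt\eta)$. The jump at the exit is $X_j+O(\eta)$. The last round contributes a bounded amount and is reached with probability $(1-\eta)^N\to0$. This proves the claim. Fix $\eta$ so that the distance is at most $\varepsilon/2$.

\medskip
\noindent\emph{Step 2. A linear recursion.}
Let $\kappa\in(0,1/4]$ and $\gamma\in(0,1)$. Put
\begin{equation}\label{alpha}
\mu_n=\frac{2}{\kappa c_n^2},\qquad\alpha_0=(1-\gamma)\Big(\frac1m\sum_{n=1}^m\mu_n\Big)^{-1}.
\end{equation}
Node $n$ receives three \emph{slots} $3n,3n+1,3n+2$, with scales $v_{3n}=c_n^2$ and $v_{3n+1}=v_{3n+2}=\kappa c_n^2$. We define weights $K(i,i')$ for slots $i>i'$. Inside a node,
\[
K(3n+1,3n)=-\kappa,\qquad K(3n+2,3n+1)=1 .
\]
For $(i',n')=(3n,\psi_1(n))$ and for $(i',n')=(3n+2,\psi_0(n))$,
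\[
K(3n',i')=\gamma^{n'-n}v_{3n'}/v_{i'},\qquad K(3n'+1,i')=\kappa K(3n',i').
\]
All other weights are zero. The array $K$ is $3m$-periodic and vanishes when $i-i'$ exceeds some $m_0\geq1$. By \eqref{noloop} it also vanishes when $i\equiv i'$. Congruences between slots are always modulo $3m$.

Let $\chi\in\{0,1\}^{\Z}$ be arbitrary. We claim that, for sequences $Q$ bounded as $i\to-\infty$,
\begin{equation}\label{stable}
Q_i=\chi_i\sum_{i'<i}K(i,i')Q_{i'}+g_i\ \text{ for all }i\quad\Longrightarrow\quad|Q_i|\leq C\sum_{i'\leq i}\gamma^{(i-i')/3}|g_{i'}|,
\end{equation}
with $C$ independent of $\chi$. Put $I_n=c_n^{-2}\sum_{i'}K(3n,i')Q_{i'}$. Then
\begin{equation}\label{flow}
I_{n'}=\sum_{n:\,\psi_1(n)=n'}\gamma^{n'-n}\frac{Q_{3n}}{v_{3n}}+\sum_{n:\,\psi_0(n)=n'}\gamma^{n'-n}\frac{Q_{3n+2}}{v_{3n+2}} .
\end{equation}
Let $\bar g_n=|g_{3n}|+|g_{3n+1}|+|g_{3n+2}|$. Up to errors $O(\bar g_n)$, the ratios $Q_i/v_i$ at the three slots of node $n$ are
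\[
\chi_{3n}I_n,\qquad\chi_{3n+1}(1-\chi_{3n})I_n,\qquad\chi_{3n+2}\chi_{3n+1}(1-\chi_{3n})I_n .
\]
So $I_n$ is passed to at most one successor $n'$, with the factor $\gamma^{n'-n}$. Iterating \eqref{flow} gives $|I_n|\leq C\sum_{n'<n}\gamma^{n-n'}\bar g_{n'}$, because the terms from the remote past vanish geometrically. This proves \eqref{stable}.

It follows that the recursion
\begin{equation}\label{ideal}
W_i=\alpha_0+\sum_{i'<i}K(i,i')Q_{i'},\qquad Q_i=\chi_iW_i
\end{equation}
has a unique bounded solution. It is bounded uniformly in $\chi$, and it is the limit of the solutions started from zero at a remote node. From now on $(W,Q)$ denotes this solution. We have
\begin{equation}\label{three}
W_{3n}=\alpha_0+c_n^2I_n,\quad W_{3n+1}=(1-\kappa)\alpha_0+\kappa(1-\chi_{3n})W_{3n},\quad W_{3n+2}=\alpha_0+Q_{3n+1}.
\end{equation}
Induction from the remote node gives $W_i\geq(1-\kappa)\alpha_0$ and $0\leq Q_i\leq W_i$.

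\medskip
\noindent\emph{Step 3. The kernel and the noise.}
Choose increasing times $t_i$ with $t_{i+3m}=t_i+\tau$, such that the slots of step $j$ have their times in $((j-1)h,jh)$ and
\begin{equation}\label{indep}
t_1,\dots,t_{3m},\tau\quad\text{are linearly independent over }\mathbb Q .
\end{equation}
Let $\mathcal D=\{t_i-t_{i'}:i,i'\in\Z\}$ and $\ell_n=t_{3n+1}-t_{3n}$, and define the finite set
\[
\mathcal L=\{t_i-t_{i'}+\ell_n:\ 0<i-i'\leq2m_0,\ n\in\Z\}\setminus\mathcal D .
\]
Define $w$ on $(0,\infty)$ by $w(t_i-t_{i'})=K(i,i')$, by $w=\bar K:=\max K$ on $\mathcal L$, and by $w=0$ elsewhere. This is consistent. By \eqref{indep}, a difference $t_i-t_{i'}$ determines $(i,i')$ up to a common shift by periods, unless $i\equiv i'$, and in that case $K(i,i')=0$. The function $w$ has finite support and is negative only at the lags $\ell_n$, where it equals $-\kappa$.

A convolution applies each negative lag after every slot, and not only where it is wanted. The values on $\mathcal L$ compensate for this. We claim that
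\begin{equation}\label{margin}
H(x):=\alpha_0+\sum_{t_i<x}w(x-t_i)Q_i\geq\alpha_0/2\qquad\text{for all }x\in\R .
\end{equation}
At slot times, $H(t_i)=W_i$. Let $x$ be any other time at which the sum has a negative coefficient. Then $x=t_i+\ell_n$ with $i\not\equiv3n$. Expand $x$ in the basis \eqref{indep}. Among $t_1,\dots,t_{3m}$, the only negative coefficient belongs to the class of $3n$. So $x$ determines $\ell_n$ and $i$, and $-\kappa Q_i$ is the only negative term in $H(x)$. By \eqref{indep} again,
\[
x-t_{i'}=t_i+t_{3n+1}-t_{3n}-t_{i'}
\]
lies in $\mathcal D$ only if $i'\equiv i$ or $i'\equiv3n+1$. Let $\Sigma$ be the sum of $Q_{i'}$ over the $i'$ outside these two classes with $0<i-i'\leq2m_0$. Then $H(x)\geq\alpha_0-\kappa Q_i+\bar K\Sigma$. There are two cases.
\begin{itemize}
\item Let $i\not\equiv3n+2$. A slot in the class of $3n+1$ feeds only the next slot. So every $i'$ with $K(i,i')\neq0$ is counted in $\Sigma$, and $Q_i\leq\alpha_0+\bar K\Sigma$.
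\item Let $i\equiv3n+2$. Then $Q_i\leq\alpha_0+Q_{i-1}$. By \eqref{noloop}, every $i'$ with $K(i-1,i')>0$ belongs to a node not congruent to $n$ modulo $m$, and so is counted in $\Sigma$. Hence $Q_i\leq2\alpha_0+\bar K\Sigma$.
\end{itemize}
In both cases $H(x)\geq(1-2\kappa)\alpha_0$, which proves \eqref{margin}.

The set $\mathcal T=\{t_i\}\cup\{t_i+\ell:w(\ell)\neq0\}$ is periodic and locally finite. Choose $d\in(0,1)$ so that its points are more than $10d$ apart. Let $\varphi:\R\to[0,1]$ be smooth, equal to one on $[-2d,2d]$ and zero outside $(-3d,3d)$. Put
\[
k_0(t)=-e^{-t}\varphi(t)+\sum_{\ell>0}w(\ell)\varphi(t-\ell),\qquad t\geq0 .
\]
The function $y\mapsto k_0(-\log y)/y$ vanishes near zero and is $C^1$ on $[0,1]$. Approximate it in $C^1$ by a polynomial $\mathcal P$ with the same value at $y=1$, and put $k(t)=e^{-t}\mathcal P(e^{-t})$. For any $\delta\in(0,d)$ we can thus arrange that $k_1=k-k_0$ satisfies
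\begin{equation}\label{kerror}
k_1(0)=0,\qquad|k_1(t)|+|k_1'(t)|\leq\delta e^{-t}.
\end{equation}
Since $k(0)=-1$, the kernel $k$ defines a model satisfying Definition \ref{regular}(ii).

Slot $i$ occupies the interval $(t_i,t_i+\delta]$. We take $\delta$ so small that this interval stays inside the open interval of its step. On slot $3n$, the noise $S$ runs through the Poisson process of node $n$ at speed $1/\delta$, with jumps $\sigma_n$ and drift $-\sigma_n\lambda_n/\delta$. On slots $3n+1$ and $3n+2$, it has independent symmetric jumps $\pm1$ at rate $\Lambda/\delta$ and no drift. Elsewhere $S$ is constant. The drift is periodic by \eqref{balance}, so Definition \ref{regular}(i) holds. The map $\Phi_j$ is a function of the noise in $((j-1)h,jh)$, so part (a) of the theorem holds too.

\medskip
\noindent\emph{Step 4. Stability.}
Fix any finite set of jump times in each slot, and let $\chi_i$ indicate that slot $i$ contains a jump. In Steps 4 and 5, constants do not depend on $\delta$ or on the jump times unless we say so. Let $t_*\in\tau\Z$, let $f$ be $C^1$, and let $V$ solve
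\[
V_t=f(t)+\sum_{t_*<s<t}k(t-s)V_s ,
\]
where $s$ runs over jump times. Let $\hat Q_i$ and $\bar Q_i$ be the sums of $V_s$ and $|V_s|$ over the jumps of slot $i$, set to zero before $t_*$. Put
\[
A_i=\sum_{i'<i}K(i,i')\hat Q_{i'},\qquad\mathcal E(t)=\sum_{t_*<s<t}k_1(t-s)V_s,\qquad F_i(t)=f(t)+A_i+\mathcal E(t).
\]
Let $t\in J_i:=[t_i,t_i+d]$. For $s$ in an earlier slot $i'$, we have $k_0(t-s)=K(i,i')$. For $s<t$ in slot $i$, we have $k_0(t-s)=-e^{-(t-s)}$. Therefore
\[
V_t=F_i(t)-\sum_{s\text{ in slot }i,\ s<t}e^{-(t-s)}V_s,\qquad t\in J_i .
\]
By \eqref{kerror}, $\mathcal E$ is continuous and piecewise $C^1$, and on $J_i$
\[
|\mathcal E|+|\mathcal E'|\leq\mathcal E_i:=3\delta\sum_{i'\leq i}e^{-(t_i-t_{i'})}\bar Q_{i'} .
\]
Thus $V$ behaves as follows on $J_i$:
\begin{equation}\label{reset}
\begin{gathered}
V=F_i\ \text{ up to and including the first jump},\\
V_{s+}=0\ \text{ at each jump }s,\qquad V'=F_i+F_i'-V\ \text{ between jumps}.
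\end{gathered}
\end{equation}
The jumps after the first contribute at most $\delta\sup_{J_i}|F_i+F_i'|$ to $\bar Q_i$, however many there are. Put $f_i=\sup_{J_i}(|f|+|f'|)$. Let $s_i$ be the first jump time of slot $i$, or $t_i$ if there is none. Then
\begin{equation}\label{slot}
\hat Q_i=\chi_i\big(f(s_i)+A_i\big)+O\big(\mathcal E_i+\delta f_i+\delta|A_i|\big),\qquad\bar Q_i\leq2\big(f_i+|A_i|+\mathcal E_i\big).
\end{equation}

Choose $b_0\in(0,1)$ with $e^{b_0\tau}\gamma^m<1$. Let $b\in\{0,b_0\}$, and suppose that $|f|+|f'|\leq e^{-b(t-t_*)}$. Let $\mathcal N$ be the maximum of $e^{b(t_i-t_*)}\bar Q_i$ up to an arbitrary finite horizon. Up to that horizon,
\[
\mathcal E_i+\delta|A_i|\leq C\delta\mathcal Ne^{-b(t_i-t_*)} .
\]
Apply \eqref{stable} to the first relation in \eqref{slot}. It bounds $|\hat Q_i|$, and hence $|A_i|$, by $C(1+\delta\mathcal N)e^{-b(t_i-t_*)}$. The second relation then gives $\mathcal N\leq C(1+\delta\mathcal N)$. For small $\delta$ we conclude that
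\begin{equation}\label{gain}
\bar Q_i\leq Ce^{-b(t_i-t_*)} .
\end{equation}

By \eqref{model}, $\mathfrak K_{t_*,t}=\sum_{t_*<s\leq t}e^{B(t-s)}\mathbf eV_s$, where $V$ is the solution for $f=\alpha_0$. Likewise $\mathfrak J_{t_*,t}\mathbf y$ is $e^{B(t-t_*)}\mathbf y$ plus the same sum for $f(t)=\mathbf a'e^{B(t-t_*)}\mathbf y$. Use \eqref{gain}, with $b=0$ in the first case and $b=b_0$ in the second. Since $\|e^{Bt}\|$ decays like $e^{-t}$, we obtain the first two bounds of Definition \ref{regular}(iii), with constants that may depend on $\delta$.

Now let $V$ be the periodically stationary solution. It is the limit of the solutions with $f=\alpha_0$ as $t_*\to-\infty$. So $\bar Q_i\leq C$, uniformly in $\delta$, and the formulas above hold with $t_*=-\infty$. By \eqref{slot}, $\hat Q_i=\chi_i(\alpha_0+A_i)+O(\delta)$. Subtracting \eqref{ideal} and using \eqref{stable}, we get
\begin{equation}\label{track}
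\hat Q_i=Q_i+O(\delta),\qquad F_i=W_i+O(\delta)\ \text{ and }\ F_i'=O(\delta)\ \text{ on }J_i .
\end{equation}

\medskip
\noindent\emph{Step 5. Positivity.}
Since $W_i\geq\alpha_0/2$, both $F_i$ and $F_i+F_i'$ are positive and bounded on $J_i$ for small $\delta$. By \eqref{reset}, the left-continuous process $V$ is positive and bounded there.

Let $t$ lie outside all the $J_i$. The function $k_0$ is Lipschitz with compact support. So \eqref{kerror}, \eqref{track} and the bound on $\bar Q_i$ give
\[
V_t=V^0_t+O(\delta),\qquad V^0_t:=\alpha_0+\sum_{t_i<t}k_0(t-t_i)Q_i .
\]
If $t$ is at distance at least $3d$ from $\mathcal T$, then $V^0_t=\alpha_0$. Otherwise $t=x+y$ for a unique $x\in\mathcal T$ with $|y|<3d$. If $x$ is not a slot time, or if $y<0$, then \eqref{margin} gives
\[
V^0_t=(1-\varphi(y))\alpha_0+\varphi(y)H(x)\geq\alpha_0/2 .
\]
In the remaining case $x=t_i$ and $y>d$, so
\[
V^0_t=(1-\varphi(y))\alpha_0+\varphi(y)\big(W_i-e^{-y}Q_i\big)\geq(1-e^{-d})\alpha_0/2 .
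\]
Also $V^0$ is bounded. Hence the model is regular for all sufficiently small $\delta$.

\medskip
\noindent\emph{Step 6. Passage to the limit.}
By \eqref{reset} and \eqref{track}, in slot $i$ we have $V=W_i+O(\delta)$ up to and including the first jump, and $V=O(\delta)$ afterwards. The increments of $G$ in the slot are therefore $\sqrt{W_i}$ times those of $S$ stopped at its first jump. The uniform error is $O(\sqrt\delta)$ times the total variation of $S$ on the slot. This variation has all moments, and its law does not depend on $\delta$. So the error tends to zero in $L^r$ as $\delta\to0$. The stopped noise is a rescaling in time of $Z_n$ on slot $3n$, and it is bounded by one on the other slots. Between slots, $G$ is constant.

Let $(W^*,Q^*)$ solve \eqref{ideal} for $\chi^*_{3n}=\theta_n$ and $\chi^*_{3n+1}=\chi^*_{3n+2}=1$. The difference $Q-Q^*$ satisfies the recursion in \eqref{stable} with $g_i=(\chi_i-\chi^*_i)W^*_i$. Since $P(\chi_i\neq\chi^*_i)\leq e^{-\Lambda}$, we have $W_i\to W_i^*$ boundedly in probability as $\Lambda\to\infty$.

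For the starred solution, \eqref{three} gives
\[
\frac{Q^*_{3n}}{v_{3n}}=\theta_nI^*_n+\frac{\theta_n\alpha_0}{c_n^2},\qquad\frac{Q^*_{3n+2}}{v_{3n+2}}=(1-\theta_n)I^*_n+\frac{(2-\kappa\theta_n)\alpha_0}{\kappa c_n^2}.
\]
So node $n$ passes $I_n^*$ to $\psi_{\theta_n}(n)$, and it divides a fresh amount $\alpha_0\mu_n$ between its two successors. By \eqref{flow},
\[
I^*_n=\sum_{n'<n}\gamma^{n-n'}\alpha_0\mu_{n'}\,\omega(n',n),
\]
where $\omega(n',n)\in[0,1]$ is the share of the fresh amount of $n'$ whose walk visits $n$. This share does not depend on $\gamma$. By \eqref{coalesce}, it equals $\xi_n$ for all but finitely many $n'<n$. As $\gamma\to1$, each weight $\gamma^{n-n'}\alpha_0\mu_{n'}$ tends to zero, and by \eqref{alpha} their sum tends to one. Hence $I^*_n\to\xi_n$ boundedly and almost surely. Since $\alpha_0\to0$, \eqref{three} yields
\[
W^*_{3n}\to c_n^2\xi_n,\qquad\limsup_{\gamma\to1}\,\max(W^*_{3n+1},W^*_{3n+2})\leq\kappa c_n^2 .
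\]

Choose $\kappa$ with $2\sqrt\kappa\sum_{n=1}^mc_n\leq\varepsilon/4$. Then take $\gamma$ close to one, then $\Lambda$ large, then $\delta$ small. As $|Z_n|\leq1+\lambda_n$, the path of $G$ on each step is then within $\varepsilon/2$, uniformly and in $L^r$, of the concatenated path of Step 1. Let $\Upsilon_j$ be the time of the jump at which the walk leaves its list in step $j$, or $(j-\frac12)h$ if it leaves without a jump. This proves (b). By (a), $(R,X)$ is jointly periodically stationary, so $\bar d_r(R,X)\leq\varepsilon$.\hfill$\square$

\bigskip
\noindent\textbf{P2: Proof of Theorem \ref{closure}}

\emph{The block chain.} Let $X_1,\dots,X_{L\varrho}$ be martingale differences in $L^r$, with $EX_1=0$. Let $\mathcal G_0$ be trivial, and let $\mathcal G_i$ be generated by a finite quantization of each of $X_1,\dots,X_i$. Then $\tilde X_i=E(X_i|\mathcal G_i)$ are martingale differences for $(\mathcal G_i)$. They tend to $X_i$ in $L^r$ as the quantization is refined.

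Define a Markov chain that runs through the non-null atoms of $\mathcal G_1,\dots,\mathcal G_{L\varrho}$ with their conditional probabilities and emits $\tilde X_1,\dots,\tilde X_{L\varrho}$. After such a block, with probability $1/2$, it spends one period in $\varrho$ idle states that emit zero. It then starts an independent block. The cycles last $L$ or $L+1$ periods, so the one-period matrix is irreducible and aperiodic. The output thus satisfies Definition \ref{finite}. In the stationary chain, the first period is the $a$-th period of a block with probability $1/(L+\frac12)$, for each $a=1,\dots,L$. Given this event, that block has its original law.

(a)$\Rightarrow$(b). Take $\varrho=L=n$ and $X_i=M_{ih}-M_{(i-1)h}$. Choose the quantization so that $\sum_i\|\tilde X_i-X_i\|_r\leq1/n$. Let $X^n$ be the output of the block chain, and let $G^n$ be given by Theorem \ref{realization} with $\varepsilon=n^{-2}$.

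Fix an integer $T$. On $[0,T\tau]$, the process $G^n$ is within $T/n$, uniformly and in $L^r$, of $\sum_{j\geq1}X^n_jI_{\{t\geq\Upsilon_j\}}$. A continuous increasing time change, which moves no point by more than $h$, turns this into $\sum_{1\leq j\leq t/h}X_j^n$. With probability tending to one, the first $T$ periods lie in a single block. Given their position $a$, the last process is within $1/n$, uniformly and in $L^r$, of a copy of
\[
M_{(a-1)\tau+\lfloor t/h\rfloor h}-M_{(a-1)\tau},\qquad0\leq t\leq T\tau .
\]
This has the law of $(M_{\lfloor t/h\rfloor h})_{t\leq T\tau}$. The discretizations of a c\`adl\`ag path converge to it in $J_1$ as $h\to0$. Since $T$ is arbitrary, $G^n$ converges to $M$ in law.

The same coupling puts $G^n_\tau$ within $2/n$ in $L^r$ of a variable whose law is a mixture of the law of $M_\tau$ and the point mass at zero. So $\{|G^n_\tau|^r\}$ is uniformly integrable. Periodic stationarity extends this to the times $T\tau$, and the martingale property extends it to all times.

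(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). The finite-dimensional laws converge at all times outside a countable set. Along these times, uniform integrability gives the martingale identity for $M$ and locally bounded $r$-th moments. The variables $M_t$ at such times in a bounded interval are then uniformly integrable. Right-continuity and Fatou's lemma extend both properties to all times.

The processes $(G^n_{t+\tau}-G^n_{s+\tau})_{t\geq s}$ and $(G^n_t-G^n_s)_{t\geq s}$ have the same law. This identity passes to the finite-dimensional laws of $M$ outside a countable set of times. Let $s\downarrow0$ and use right-continuity.

Finally, if $r>1$, Doob's inequality gives $\sup_nE\sup_{s\leq t}|\Delta G^n_s|<\infty$ for each $t$. Local martingales that converge in law and satisfy this bound converge jointly with their quadratic variations \cite[Theorem VI.6.26 and Corollary VI.6.30]{js}.\hfill$\square$

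\bigskip
\noindent\textbf{P3: Proof of Theorem \ref{forecast}}

We may assume that $f$ is bounded by one and $1$-Lipschitz. Write $f_i(X)=f(X_{i+1},\dots,X_{i+l})$. Use the block chain of P2 with the given $\varrho$ and $L=n$. Choose the quantization so fine that $\sum_i\|\tilde X_i-X_i\|_r\leq1/n$ and
\[
\big\|E[f_i(X)|\mathcal G_i]-E[f_i(X)|X_1,\dots,X_i]\big\|_1\leq1/n
\]
for all such $f$ and all $i+l\leq n\varrho$. For one $f$ this is possible by martingale convergence. It is possible uniformly because, by the Arzel\`a--Ascoli theorem, the variables $f_i(X)$ form a totally bounded subset of $L^1$. Apply Theorem \ref{realization} with $\varepsilon=1/n$. Uniform integrability follows as in P2.

By Theorem \ref{realization}, $E[f_j(R^n)|\mathcal F^n_{jh}]$ is within $l/n$ in $L^1$ of $E[f_j(X^n)|U_j]$. Condition on the position $a$ of the first period in its block, and put $i_0=(a-1)\varrho$. Both $i_0$ and $n\varrho-i_0$ tend to infinity in probability. When the indices involved lie in the block, the last forecast is $E[f_{i_0+j}(\tilde X)|\mathcal G_{i_0+j}]$. It is within $2/n$ in $L^1$ of $E[f_{i_0+j}(X)|X_1,\dots,X_{i_0+j}]$. Jointly with $(X_{i_0+i})_{i\in\Z}$, this variable has the same law as
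\[
E[f_j(X)|X_{1-i_0},\dots,X_j]
\]
jointly with $X$. As $i_0\to\infty$, the latter converges to $\Pi:=E[f_j(X)|X_i,\ i\leq j]$. This proves the first assertion.

Put $\Pi^n=E[f_j(R^n)|\mathcal F^n_{jh}]$. Given $\varepsilon>0$, choose a bounded continuous function $g$ of finitely many coordinates up to $j$, with $E|\Pi-g(X)|<\varepsilon$. The joint convergence gives $E|\Pi^n-g(R^n)|<\varepsilon$ for large $n$. Then $\Pi^n$ is within $2\varepsilon$ in $L^1$ of its conditional expectation given $(R^n_i)_{i\leq j}$. This proves the second assertion.\hfill$\square$

\bigskip
\noindent\textbf{P4: Proof of Theorem \ref{dbar}}

\emph{Necessity.} The pieces of the noise on successive periods are iid, so the returns of any SS-COGARCH process are Bernoulli. Let returns $R^n$ of SS-COGARCH martingales converge to $X$ in $\bar d_r$. The identities $E[R^n_jg(R^n_{j-1},\dots,R^n_{j-l})]=0$, for bounded continuous $g$, pass to the limit. So $X$ is a martingale difference sequence.

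Quantize $\R$ by finitely many cut points that are not atoms of $X_1,\dots,X_\varrho$. The quantized blocks of $R^n$ converge in $\bar d$ to those of $X$. By Theorem \ref{ornstein}(b) and (c), $X$ is Bernoulli.

\emph{Sufficiency.} Let $X$ be a Bernoulli martingale difference sequence in $L^r$. Put
\[
X'_j=X_jI_{\{|X_j|\leq c\}}-E\big[X_jI_{\{|X_j|\leq c\}}\,\big|\,X_i,\ i<j\big],\qquad X''_j=c^{-1}\lfloor cX'_j+\zeta_j\rfloor ,
\]
where the $\zeta_j$ are iid uniform on $[0,1)$ and independent of $X$. The rounding is unbiased. So $X''$ is a finite-valued martingale difference sequence, and $\bar d_r(X,X'')\to0$ as $c\to\infty$. It is Bernoulli, being an equivariant function of $(X,\zeta)$.

By Theorem \ref{ornstein}(a), the $l$-step Markov approximations of the block sequence of $X''$ converge to it in $\bar d$. The values are bounded, so they also converge in $\bar d_r$. We check that each approximation satisfies Definition \ref{finite}. Take as state the last $l$ complete blocks together with the current incomplete block, keeping only strings of positive probability. The next value has the conditional law of the next value of $X''$ given this string, so its mean is zero. The block sequence of $X''$ is mixing. Hence any two strings of $l$ blocks that have positive probability occur together, with positive probability, at every large distance. So a power of the one-period matrix is positive. Theorem \ref{realization} and the triangle inequality complete the proof.\hfill$\square$

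\bigskip
\noindent\textbf{P5: Proof of Theorem \ref{assoc}}

Iterate \eqref{volterra} from a zero initial state and let $t_*\to-\infty$. For $k\geq0$, monotone convergence gives
\begin{equation}\label{chains}
[G,G]_t-[G,G]_s=\alpha_0\sum_{l\geq1}\ \sum_{\substack{s_l<\dots<s_1\\ s<s_1\leq t}}\ \prod_{i=1}^{l}(\Delta S_{s_i})^2\prod_{i=1}^{l-1}k(s_i-s_{i+1}).
\end{equation}
This is a sum of non-negative weights over the finite subsets of the marked Poisson process of jumps. It does not decrease when a point is added. Bounded increasing functionals of a Poisson process are non-negatively correlated, by the Harris--FKG inequality \cite[Theorem 20.4]{lp}. This proves the first assertion.

Association is preserved by convergence in law. By the last statement of Theorem \ref{closure}, it therefore holds for increments of $[M,M]$ with endpoints outside a countable set. Right-continuity gives it for all endpoints.\hfill$\square$

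\bigskip
\noindent\textbf{P6: Proof of Theorem \ref{cpthm}}

(a)$\Rightarrow$(b). Let $\nu$ be the intensity measure of the marked Poisson process, and let $\nabla^l$ be the $l$-fold add-one-point difference operator. The Fock space formula \cite[Theorem 18.6]{lp} states that square integrable functionals $F,F'$ satisfy
\[
cov(F,F')=\sum_{l\geq1}\frac1{l!}\int E(\nabla^lF)\,E(\nabla^lF')\,d\nu^{\otimes l}.
\]
By \eqref{chains}, $\nabla^l\RV_j$ is the total weight of the subsets that contain all $l$ added points. It is therefore non-negative. Every covariance matrix of realized variances is thus an integral of matrices $gg'$ with $g\geq0$. It lies in the closed cone of completely positive matrices, and so does any limit of such matrices.

(b)$\Rightarrow$(a). Fix $L$, and write the restriction of $\Gamma$ to $\{1,\dots,L\varrho\}$ as $\sum_{a=1}^Ag_ag_a'$ with $g_a\geq0$. Extend each $g_a$ by zero to $\Z$. Place $A$ \emph{trigger} slots $(a,n)$ in each period $((n-1)\tau,n\tau)$, and one \emph{reading} slot in each interval $((j-1)h,jh)$. Choose their positions periodic and rationally independent, as in \eqref{indep}.

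Trigger $(a,n)$ contains a Poisson$(\lambda)$ number $N_{a,n}$ of symmetric jumps $\pm1$. Reading slot $j$ contains a Poisson$(\Lambda)$ number $N'_j$ of symmetric jumps $\pm\sqrt{\mu_j/\Lambda}$. There is no other noise, and $\alpha_0=1$. Let the weight $K$ from trigger $(a,n)$ to reading slot $j$ be $g_a(j-n\varrho)/(\mu_j\sqrt{\lambda L})$, and let all other weights be zero. As in Step 3 of P1, define $w$ from $K$ on $\mathcal D$, now with $w=0$ elsewhere. Put $k_0=\sum_\ell w(\ell)\varphi(\cdot-\ell)\geq0$, and fix the width of the slots below $d$.

With the kernel $k_0$ in \eqref{chains}, the volatility equals one on trigger slots, and
\[
\RV_j=\frac{N'_j}{\Lambda}\Big(\mu_j+\frac1{\sqrt{\lambda L}}\sum_{a,n}g_a(j-n\varrho)N_{a,n}\Big)+N''_j ,
\]
where $N''_j$ counts the trigger jumps in $((j-1)h,jh]$. Let $\Lambda\to\infty$ and then $\lambda\to0$. The means tend to $\mu_j$, and the covariances tend to
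\[
\frac1L\sum_{a,n}g_a(i-n\varrho)g_a(j-n\varrho)=\Gamma(i,j)\,\frac{\#\{n:\ i-n\varrho,\ j-n\varrho\in[1,L\varrho]\}}{L}.
\]
This tends to $\Gamma(i,j)$ as $L\to\infty$.

It remains to replace $k_0$ by a kernel of finite order, for fixed $L,\lambda,\Lambda$. Polynomial approximation as in Step 3 of P1 gives a kernel with $k_0\leq k\leq k_0+\delta e^{-t}$, for any $\delta\in(0,1)$. Consider the system with kernel $k_0+\delta e^{-t}$, started from zero, and let $\hat Q_i$ be the sum of its squared price jumps in slot $i$. Put $\Theta_i=\prod(1+(\Delta S_s)^2)-1$, with the product over that slot. Inside a slot the kernel is at most one, so
\[
\hat Q_i\leq\Theta_i\Big(1+\sum_{i'<i}\big(K(i,i')+3\delta e^{-(t_i-t_{i'})}\big)\hat Q_{i'}\Big).
\]
The variable $\Theta_i$ is square integrable and independent of the earlier slots. Let $y_1$ and $y_2$ be the largest $L^2$ norms of $\hat Q_i$ over trigger slots and reading slots, up to a finite horizon. Then
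\[
y_1\leq C\big(1+\delta(y_1+y_2)\big),\qquad y_2\leq C\big(1+y_1+\delta(y_1+y_2)\big).
\]
For small $\delta$ both are bounded, uniformly in the horizon and the starting time. So the series \eqref{chains} for the dominating kernel lies in $L^2$, and the periodically stationary state for $k$ exists. By dominated convergence in \eqref{chains}, the realized variances for $k$ converge in $L^2$ to those for $k_0$ as $\delta\to0$. A diagonal choice of the parameters proves (a).\hfill$\square$

\end{document}
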